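# A Short Proof of Nonasymptotic Error Bounds for Sieve Estimators with Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the main theorem of Brown (2024), which bounds the theoretical and empirical $L^2$-errors of sieve estimators under $\beta$-mixing. Both bounds follow from one exponential moment, computed by exchanging blocks of the sample with blocks of an independent copy. Beyond elementary inequalities, the only tool is Sauer's lemma, whose proof is included. The argument uses no localization, chaining, contraction, coupling, or concentration inequality of Talagrand or Bernstein type. It also removes the theorem's side conditions, a $\log\log n$ term from the error bound, and a $\log n$ factor from the failure probability.

## 1 Introduction

Deep neural networks (DNNs) are now routinely fitted to economic and financial time series (e.g., Gu et al., 2020), usually with no constraint on their weights. Brown (2024) supplies a statistical theory for this practice. Its main result, Theorem 2 of that paper, is a finite-sample probability bound for general sieve estimators with stationary $\beta$-mixing data. The sieve enters through its pseudo-dimension, so networks with unbounded weights are covered.

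The proof of that theorem is long. It adapts the localization analysis of Farrell et al. (2021), which finds a critical radius and then improves an error bound over a sequence of shrinking balls. Along the way it uses the coupling of Berbee (1979), the Talagrand-type inequality of Bartlett et al. (2005), a contraction inequality, Dudley's entropy integral, and the Bernstein inequality of Merlevède et al. (2009). The bias and the empirical error each need a further argument. A later revision (Brown, 2026) allows nonstationarity, slower mixing and unbounded targets, and still proceeds by localization.

This paper proves the theorem without any of those tools. The proof rests on one function of two observations, formed from the excess loss and two unequal quadratic terms. Its average controls the theoretical and empirical errors at the same time. When its two arguments are exchanged at random, the quadratic terms cancel the variance created by the exchange. What remains is a count of sign patterns. Theorem 1 states the result, and Corollary 1 recovers Brown's theorem in full. The separate asymptotic result in Brown (2024, Theorem 1) is not considered here.

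The ingredients have a long history. Exchanging a sample with an independent copy goes back to Vapnik and Chervonenkis (1971), and the comparison with independent blocks to Eberlein (1984) and Yu (1994). The rounding step is the idea behind Anthony and Bartlett (1999, Theorem 12.2). The closest precedents are shifted and offset processes, in which a negative term takes the place of localization (Wegkamp, 2003; Lecué and Mitchell, 2012; Liang et al., 2015; and especially Zhivotovskiy and Hanneke, 2018, Lemmas 4 and 5). Symmetrization inside a convex or exponential moment appears in Panchenko (2003), Puchkin and Zhivotovskiy (2023), and Portier (2026). The cancellation of variance for symmetric variables is as in de la Peña (1999).

Existing alternatives to localization need more work to reach Brown's theorem. The offset bounds of Duan et al. (2023) and Kanade et al. (2024) concern the excess risk with independent data. For $\beta$-mixing data, Barrera and Gobet (2021) use Berbee's coupling to transfer uniform deviation inequalities proved elsewhere for independent samples, and apply them to least squares. Kurisu et al. (2025) and Brock and Nagler (2026) use sup-norm covering numbers, which finite pseudo-dimension does not control. The contribution here is the choice of a single process that handles both errors and the bias, and that can be bounded directly, with no uniform deviation inequality as an input.

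Section 2 describes the setting and states the result. Section 3 specializes it to DNN regression, and Section 4 concludes. The whole proof of Theorem 1 is in Appendix C. The other appendices contain notation, a note on measurability, and the proofs of the corollaries.

## 2 General sieve estimators

### 2.1 Sieve extremum estimation and measurability

Let $\{Z_t\}_{t\in\mathbb N}$ be random vectors with values in $\mathcal Z\subseteq\mathbb R^{d_Z}$. The target $f_0$ and the members of the sieve $\mathcal F_n$ are measurable functions from $\mathcal Z$ to $\mathbb R$. Given a measurable criterion $q:\mathcal Z\times\mathbb R\to\mathbb R$, write

$$
q_f(z):=q(z,f(z)),\qquad Q_n(f):=\frac1n\sum_{t=1}^n q_f(Z_t),
$$

where $q_f(Z_t)$ is integrable for $f\in\mathcal F_n\cup\{f_0\}$. An *approximate sieve estimator* is any $\hat f_n\in\mathcal F_n$ with

$$
Q_n(\hat f_n)\le\inf_{f\in\mathcal F_n}Q_n(f)+\theta_n, \tag{2.1}
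$$

where $\theta_n\ge0$ may be random. Errors are measured in the theoretical and empirical norms

$$
\|f\|_{L^2}^2:=\frac1n\sum_{t=1}^n\int f^2\,dP_{Z_t},\qquad \|f\|_{2,n}^2:=\frac1n\sum_{t=1}^n f(Z_t)^2 .
$$

Under stationarity, the first is the norm of $L^2(P_Z)$.

**Definition 1. (Pointwise-separable)** A class $\mathcal G$ is pointwise-separable if it has a countable subclass that approximates each $g\in\mathcal G$ arbitrarily well on each finite subset of $\mathcal Z$.

This is the form of separability used in Brown's proofs; see Appendix B. Here it serves only to make one supremum measurable.

### 2.2 Nonasymptotic error bounds

**Definition 2. ($\beta$-Mixing)** For $j\in\mathbb N$, let

$$
\beta(j):=\sup_{k\in\mathbb N}\ d_{TV}\Big(P_{(\{Z_t\}_{t\le k},\,\{Z_t\}_{t\ge k+j})},\ P_{\{Z_t\}_{t\le k}}\otimes P_{\{Z_t\}_{t\ge k+j}}\Big).
$$

This is the usual coefficient. Conditioning on $\{Z_t\}_{t\le k}$ shows that it is no larger than the coefficient in Brown (2024, Definition 3), so the results below hold for either.

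**Definition 3. (Pseudo-dimension)** $\mathrm{Pdim}(\mathcal G)$ is the largest $p$ for which there are pairs $(z_1,y_1),\dots,(z_p,y_p)$ in $\mathcal Z\times\mathbb R$ such that the vectors $(\mathbb 1\{g(z_i)>y_i\})_{i\le p}$, $g\in\mathcal G$, exhaust $\{0,1\}^p$.

The constants $C_1$, $C_2$ and $C_4$ below keep the names they have in Brown (2024).

**Theorem 1.** *Fix $n\in\mathbb N$, and let $\mathcal F_n$ be pointwise-separable. Let $\tilde f_n\in\mathcal F_n$ be non-stochastic, with $\tilde\epsilon_n:=\|\tilde f_n-f_0\|_\infty<\infty$. Assume the following.*

*(c.1) There are constants $0<C_1\le1$ and $C_2>0$ such that, for all $f\in\mathcal F_n$,*

$$
C_1\|f-f_0\|_{L^2}^2\le E[Q_n(f)]-E[Q_n(f_0)]\le C_2\|f-f_0\|_{L^2}^2 .
$$

*(c.2) There are finite $B_n>0$ and $V_n\ge1$ with $\sup_{f\in\mathcal F_n}\|f\|_\infty\le B_n$ and $\mathrm{Pdim}(\mathcal F_n)\le V_n$.*

*(c.3) There are a measurable $m_n:\mathcal Z\to[0,\infty)$ and constants $C_4\ge1$ and $\mu_n\ge0$ such that*

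*(i) $|q_f(z)-q_{f'}(z)|\le m_n(z)|f(z)-f'(z)|$ for all $f,f'\in\mathcal F_n$ and $z\in\mathcal Z$;*

*(ii) for every $t\le n$,*

$$
\min\Big\{B_nE\big[m_n(Z_t)\mathbb 1\{m_n(Z_t)>C_4B_n\}\big],\ \sup_{f\in\mathcal F_n}E\big[|q_f(Z_t)|\mathbb 1\{m_n(Z_t)>C_4B_n\}\big]\Big\}\le\mu_n .
$$

*Then, for every $a\in\mathbb N$ and $\delta>0$, there is an event of probability at least*

$$
1-e^{-\delta}-\frac{n\beta(a)}{a}-P\Big(\max_{t\le n}m_n(Z_t)>C_4B_n\Big) \tag{2.2}
$$

*on which every $\hat f_n$ satisfying (2.1) obeys*

$$
\|\hat f_n-f_0\|_{L^2}^2+\|\hat f_n-f_0\|_{2,n}^2\le C\left[\frac{aB_n^2}{n}\big(V_n\log(3n)+\delta\big)+\tilde\epsilon_n^2+\mu_n+\theta_n\right]. \tag{2.3}
$$

*One may take $C=\max\{512(C_4+2)^2/C_1^2,\ 20+16C_2/C_1\}$.*

Conditions (b.3), (b.4) and (b.5) of Brown (2024) imply (c.1), (c.2) and (c.3), respectively, with $V_n=\mathrm{Pdim}(\mathcal F_n)$. The next corollary therefore contains his theorem.

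**Corollary 1. (Brown, 2024, Theorem 2)** *Let $\{Z_t\}$ be strictly stationary and $n\ge5$, and let the conditions of Theorem 1 hold with $V_n=\mathrm{Pdim}(\mathcal F_n)$. For $a\in\mathbb N$ and $\delta>0$, put*

$$
\epsilon_n(\delta,a):=B_n\sqrt{\frac an}\Big[\sqrt{\mathrm{Pdim}(\mathcal F_n)\log n}+\sqrt{\log\log n+\delta}\Big]+\sqrt{\tilde\epsilon_n^2+\mu_n+\theta_n},
$$

$$
\pi_n(a):=\frac{n\beta(a)}{a}+2P\Big(\max_{t\le n}m_n(Z_t)\ge C_4B_n\Big).
$$

*There is a constant $C'$, depending only on $C_1,C_2,C_4$, such that every measurable $\hat f_n$ satisfying (2.1) has*

$$
P\Big(\|\hat f_n-f_0\|_{L^2(P_Z)}\le C'\epsilon_n(\delta,a)\Big)\ge1-e^{-\delta}-2\log(n)\,\pi_n(a),
$$

$$
P\Big(\|\hat f_n-f_0\|_{2,n}\le C'\epsilon_n(\delta,a)\Big)\ge1-4e^{-\delta}-6\log(n)\,\pi_n(a).
$$

The other hypotheses of the original statement are not needed. These include exponential decay of $\beta$, continuity of $q$, compactness of the sets $\{f(z):f\in\mathcal F_n\}$, the limit conditions, and the restrictions linking $n$, $a$ and $\delta$ to the sieve. Brown (2026) has already dispensed with stationarity and exponential decay, so no novelty is claimed for those two relaxations.

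The idea of the proof is as follows. Let $h_f=f-\tilde f_n$, let $g_f$ be a truncation of $q_f-q_{\tilde f_n}$, and let $c=C_1/8$. Consider

$$
w_f(z,z')=\big[g_f-3c\,h_f^2\big](z')-\big[g_f-c\,h_f^2\big](z).
$$

Average $z$ over the sample and $z'$ over the population. Up to small terms, curvature gives $g_f$ a population mean of at least $4c\|h_f\|_{L^2}^2$. At $f=\hat f_n$, its sample mean is at most $\theta_n$. The average of $w_f$ thus dominates $c\|h_f\|_{L^2}^2+c\|h_f\|_{2,n}^2$, up to those terms.

On the other hand, the part of $w_f$ that is symmetric in $(z,z')$ equals $-c\,[h_f(z)^2+h_f(z')^2]$. This is negative, and it absorbs the variance of the antisymmetric part. Since everything is centered at $\tilde f_n$, there is no stochastic bias term to control.

## 3 DNN estimators

Let $Z_t=(Y_t,X_t)$ with $X_t\in\mathcal X\subseteq\mathbb R^d$. Fix a feedforward ReLU architecture with $L_n\ge1$ hidden layers and $W_n\ge2$ parameters. Let $\mathcal N_n$ consist of the functions on $\mathcal X$ that it computes and that satisfy $\|f\|_\infty\le B_n$. The parameters are otherwise unrestricted. By Bartlett et al. (2019, Theorem 7) and Anthony and Bartlett (1999, Theorem 14.1), there is an absolute constant $C_0$ with

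$$
\mathrm{Pdim}(\mathcal N_n)\le C_0W_nL_n\log W_n. \tag{3.1}
$$

This bound is used only in the following application.

**Corollary 2.** *Suppose that $E[Y_t^2]<\infty$ and $E[Y_t\mid X_t]=f_0(X_t)$ for all $t$, with $f_0$ bounded. Take $\mathcal F_n=\mathcal N_n$ and $q_f(y,x)=(y-f(x))^2$, and let $\tilde\epsilon_n$ be as in Theorem 1. For every $a\in\mathbb N$ and $\delta>0$, with probability at least $1-e^{-\delta}-n\beta(a)/a-P(\max_{t\le n}|Y_t|>B_n)$, every $\hat f_n$ satisfying (2.1) obeys*

$$
\begin{aligned}
\|\hat f_n-f_0\|_{L^2}^2+\|\hat f_n-f_0\|_{2,n}^2\le C''\Big[&\frac{aB_n^2}{n}\big(W_nL_n\log(W_n)\log(3n)+\delta\big)\\
&+\tilde\epsilon_n^2+\max_{t\le n}E\big[Y_t^2\mathbb 1\{|Y_t|>B_n\}\big]+\theta_n\Big],
\end{aligned}
$$

*where $C''$ is an absolute constant.*

Under exponential mixing, taking $a$ to be a large multiple of $\log n$ makes $n\beta(a)/a$ smaller than any prescribed power of $1/n$. Rates over smoothness classes then follow by inserting an approximation bound for $\tilde\epsilon_n$, as in Brown (2024, Section 3).

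## 4 Conclusion

For sieves of finite pseudo-dimension, error bounds under $\beta$-mixing reduce to one exponential moment and a count of sign patterns. The bound retains the block length $a$ and the factor $\log n$ that multiplies the pseudo-dimension. Reducing either would call for finer information about the data or the sieve than this proof uses.

# Appendices

## A Notation

The law of a random element $X$ is $P_X$. The total variation distance is $d_{TV}(\nu,\nu'):=\sup_A|\nu(A)-\nu'(A)|$, where $A$ ranges over measurable sets. We write $\|f\|_\infty:=\sup_z|f(z)|$, and $Z_T:=(Z_t)_{t\in T}$ for $T\subseteq\mathbb N$. Population quantities such as $\|f\|_{L^2}$ and $E[g_f(Z_t)]$ are computed for fixed $f$ and only then evaluated at $f=\hat f_n$. A lower bound on the probability of a set means that the set contains an event of at least that probability.

## B Measurability

This appendix explains the wording of Definition 1 and is not used in the proofs.

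Brown (2024, Definition 1) words separability one point at a time. However, the proof of his Proposition 1 applies it to finitely many points at once, and Brown (2026) assumes finite-point separability explicitly. The following version of an example of Durst and Dudley (1981) shows that the one-point wording cannot suffice.

Assume the continuum hypothesis, and let $\prec$ be a well-ordering of $[0,1]$ whose initial segments are countable. Let the $Z_t$ be i.i.d. uniform on $[0,1]$, with $q(z,y)=y^2$ and $f_0=0$. Let $\mathcal F_n$ consist of the constants $0$ and $1$ and the Borel functions $f_s(z)=\mathbb 1\{s\prec z\}$.

The two constants give one-point separability. The class is totally ordered, so its pseudo-dimension is one. The other hypotheses of Brown's theorem hold with $\tilde f_n=0$, $B_n=2$, $m_n=1$, $\mu_n=1/n$ and $C_1=C_2=C_4=1$.

Now take $\hat f_n=f_s$, where $s$ is the $\prec$-largest observation. Then $Q_n(\hat f_n)=0$. As an element of $L^2(P_Z)$, this estimator is the constant $1$. It is therefore a measurable map into that space, and its error equals one for every $n$.

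## C Proof of Theorem 1

We drop the subscript $n$ from $\mathcal F_n,B_n,V_n,m_n,\mu_n,\theta_n,\tilde\epsilon_n,\tilde f_n$ and $\hat f_n$. Set

$$
c:=\frac{C_1}{8},\qquad K:=(C_4+2)B,\qquad \lambda:=\frac{c}{aK^2},\qquad x:=2V\log(3n)+\delta .
$$

For $f\in\mathcal F$, define $h_f:=f-\tilde f$, $\;g_f:=(q_f-q_{\tilde f})\mathbb 1\{m\le C_4B\}$, and

$$
w_f(z,z'):=\big[g_f-3c\,h_f^2\big](z')-\big[g_f-c\,h_f^2\big](z).
$$

Since $|h_f|\le2B$, we have $|h_f^2-h_{f'}^2|\le4B|f-f'|$. Together with (c.3)(i) and $c\le1/8$, this gives the pointwise bound

$$
\big|(g_f-kc\,h_f^2)-(g_{f'}-kc\,h_{f'}^2)\big|\le K|f-f'|,\qquad k=1,2,3,\quad f,f'\in\mathcal F. \tag{C.1}
$$

### C.1 Main decomposition

Let $S(f):=\sum_{t=1}^n\int w_f(Z_t,z')\,dP_{Z_t}(z')$, so that

$$
\frac{S(f)}{n}=\frac1n\sum_{t=1}^nE[g_f(Z_t)]-3c\|h_f\|_{L^2}^2-\frac1n\sum_{t=1}^ng_f(Z_t)+c\|h_f\|_{2,n}^2 .
$$

Both $2Bm$ and $|q_f|+|q_{\tilde f}|$ bound $|q_f-q_{\tilde f}|$. By (c.3)(ii), truncation therefore changes each expectation by at most $2\mu$. Using (c.1), and then $\|h_f\|_{L^2}^2\le2\|f-f_0\|_{L^2}^2+2\tilde\epsilon^2$, we obtain

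$$
\frac1n\sum_{t=1}^nE[g_f(Z_t)]\ge C_1\|f-f_0\|_{L^2}^2-C_2\tilde\epsilon^2-2\mu\ge4c\|h_f\|_{L^2}^2-(C_1+C_2)\tilde\epsilon^2-2\mu .
$$

On the event $\{\max_{t\le n}m(Z_t)\le C_4B\}$, the sample mean of $g_{\hat f}$ equals $Q_n(\hat f)-Q_n(\tilde f)$, which is at most $\theta$. Hence, on that event,

$$
c\big(\|h_{\hat f}\|_{L^2}^2+\|h_{\hat f}\|_{2,n}^2\big)\le\frac{S(\hat f)}{n}+(C_1+C_2)\tilde\epsilon^2+2\mu+\theta . \tag{C.2}
$$

### C.2 Independent blocks

Cut $\{1,\dots,n\}$ into consecutive blocks of length $a$, the last possibly shorter. Let $I_1,\dots,I_b$ be either the odd-numbered or the even-numbered blocks, and let $T$ be their union. An empty $T$ contributes nothing to $S$, so assume $b\ge1$. Note that $b-1\le n/(2a)$.

Let $\bar Z$ and $\bar Z'$ be independent, each with law $P_{Z_{I_1}}\otimes\dots\otimes P_{Z_{I_b}}$. Starting from the law of $Z_T$, make the last block independent of the earlier ones, then the next-to-last, and so on. The blocks are more than $a$ apart, so by Definition 2 each step moves the law by at most $\beta(a)$. Thus

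$$
d_{TV}(P_{Z_T},P_{\bar Z})\le\frac{n\beta(a)}{2a}.
$$

For $z,z'\in\mathcal Z^T$, put

$$
\Psi(z,z'):=\sup_{f\in\mathcal F}\sum_{t\in T}w_f(z_t,z'_t),\qquad U_T(z):=E\big[\Psi(z,\bar Z')\big].
$$

By (C.1) and Definition 1, $\Psi$ is bounded and equals a countable supremum, so both functions are measurable. Since $\bar Z'_t$ has the law of $Z_t$, the terms of $S(f)$ with $t\in T$ sum to at most $U_T(Z_T)$, for every $f$. Replacing $Z_T$ by $\bar Z$, and applying the inequalities of Markov and Jensen, gives

$$
P\big(U_T(Z_T)>x/\lambda\big)\le\frac{n\beta(a)}{2a}+e^{-x}E\big[e^{\lambda\Psi(\bar Z,\bar Z')}\big]. \tag{C.3}
$$

### C.3 Exponential bound

We show that

$$
E\big[e^{\lambda\Psi(\bar Z,\bar Z')}\big]\le2(2n^2)^V. \tag{C.4}
$$

For $\sigma\in\{-1,1\}^b$, let $(z,z')^\sigma$ be the pair obtained by exchanging $z_{I_j}$ and $z'_{I_j}$ whenever $\sigma_j=-1$. Each such exchange preserves the law of $(\bar Z,\bar Z')$. It is therefore enough to fix $(z,z')$ and bound $E_\sigma[e^{\lambda\Psi((z,z')^\sigma)}]$ by $2(2n^2)^V$, where $E_\sigma$ is the uniform average over $\sigma$.

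*One function.* Let $u_f:=g_f-2c\,h_f^2$. After the exchange, $\sum_{t\in T}w_f(z_t,z'_t)$ becomes

$$
R_f(\sigma):=\sum_{j=1}^b(\sigma_jD_j-cH_j),
$$

where

$$
D_j:=\sum_{t\in I_j}\big[u_f(z'_t)-u_f(z_t)\big],\qquad H_j:=\sum_{t\in I_j}\big[h_f(z'_t)^2+h_f(z_t)^2\big].
$$

Taking $f'=\tilde f$ in (C.1) shows that $|u_f|\le K|h_f|$. The Cauchy–Schwarz inequality then gives $D_j^2\le2aK^2H_j$. Since $\cosh s\le e^{s^2/2}$ and $\lambda aK^2=c$,

$$
E_\sigma\big[e^{\lambda R_f(\sigma)}\big]=\prod_{j=1}^b\cosh(\lambda D_j)\,e^{-\lambda cH_j}\le\prod_{j=1}^be^{\lambda(\lambda aK^2-c)H_j}=1. \tag{C.5}
$$

*All functions.* At each of the at most $2n$ points $z_t,z'_t$, record which of the levels $-B+2Bi/n$, $1\le i\le n-1$, are exceeded by $f$. This is a binary pattern of length at most $2n(n-1)$. By (c.2) and Lemma 1 below, at most $(2n^2)^V$ patterns occur. Let $\mathcal G\subseteq\mathcal F$ contain one function for each pattern. This set does not depend on $\sigma$.

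If $f$ and $f'$ share a pattern, they differ by at most $2B/n$ at each of these points. By (C.1), $|R_f(\sigma)-R_{f'}(\sigma)|\le2n\cdot K\cdot2B/n=4KB$ for every $\sigma$. Also, $4\lambda KB=4cB/(aK)\le1/6$. Hence (C.5) yields

$$
E_\sigma\Big[\exp\Big(\lambda\sup_{f\in\mathcal F}R_f(\sigma)\Big)\Big]\le e^{1/6}\sum_{f\in\mathcal G}E_\sigma\big[e^{\lambda R_f(\sigma)}\big]\le2(2n^2)^V,
$$

which proves (C.4).

### C.4 Final steps

By (C.4) and the choice of $x$, the last term of (C.3) is at most $2(2/9)^Ve^{-\delta}\le e^{-\delta}/2$. Apply (C.3) to the odd blocks and to the even blocks. With probability at least $1-e^{-\delta}-n\beta(a)/a$, we obtain

$$
S(f)\le\frac{2x}{\lambda}=\frac{2aK^2x}{c}\qquad\text{for all }f\in\mathcal F .
$$

Insert this into (C.2), and use $(\hat f-f_0)^2\le2h_{\hat f}^2+2\tilde\epsilon^2$ in both norms. On an event whose probability is at least (2.2),

$$
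\|\hat f-f_0\|_{L^2}^2+\|\hat f-f_0\|_{2,n}^2\le\frac{256\,aK^2x}{C_1^2\,n}+\Big(20+\frac{16C_2}{C_1}\Big)\tilde\epsilon^2+\frac{16}{C_1}(2\mu+\theta).
$$

This implies (2.3). ∎

### C.5 Supporting lemma

A set $\mathcal S\subseteq\{0,1\}^N$ *shatters* a set of coordinates if its projection onto those coordinates is surjective.

**Lemma 1. (Sauer, 1972; Vapnik and Chervonenkis, 1971)** *Let $N,v\ge0$ be integers. If $\mathcal S\subseteq\{0,1\}^N$ shatters no set of more than $v$ coordinates, then $|\mathcal S|\le(N+1)^v$.*

*Proof.* If $N=0$ or $v=0$, then $|\mathcal S|\le1$. Otherwise, use induction on $N$. Let $\mathcal S'$ be the projection of $\mathcal S$ onto the first $N-1$ coordinates. Let $\mathcal S''\subseteq\mathcal S'$ contain the vectors that have both of their extensions in $\mathcal S$. If $\mathcal S''$ shatters a set, then $\mathcal S$ shatters that set together with the last coordinate. So $\mathcal S''$ shatters no set of more than $v-1$ coordinates, and

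$$
|\mathcal S|=|\mathcal S'|+|\mathcal S''|\le N^v+N^{v-1}\le(N+1)^v. \qquad ∎
$$

## D Proofs of the corollaries

**Proof of Corollary 1.** For $n\ge5$, we have $\log(3n)\le2\log n$ and $\log\log n>0$. The bracket in (2.3) is therefore at most $2\epsilon_n(\delta,a)^2$. On the event of Theorem 1, both errors are then at most $\sqrt{2C}\,\epsilon_n(\delta,a)$. By (2.2), that event has probability at least $1-e^{-\delta}-\pi_n(a)$, which is no smaller than either stated bound. ∎

**Proof of Corollary 2.** The admissible parameters form a subset of $\mathbb R^{W_n}$, so they have a countable dense subset. The network output at each point is continuous in the parameters. Hence $\mathcal N_n$ is pointwise-separable.

Condition (c.1) holds with $C_1=C_2=1$, because $E[Y_t-f_0(X_t)\mid X_t]=0$. Condition (c.2) follows from (3.1). Condition (c.3)(i) holds with $m_n(y,x)=2(|y|+B_n)$.

Take $C_4=4$. Then $\{m_n>C_4B_n\}=\{|y|>B_n\}$, and $B_nm_n\le4y^2$ on this set. So (c.3)(ii) holds with $\mu_n=4\max_{t\le n}E[Y_t^2\mathbb 1\{|Y_t|>B_n\}]$. Theorem 1 now gives the result. ∎
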